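# Macrodecisions in Harmony Theory: Which Laws Can Be Trusted Before Freezing?

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

### The Reliability of Intuition

A subsymbolic account of reasoning has to explain why a numerical process ends at the right answer. It also has to explain why the process, viewed coarsely, resembles reasoning along the way. Smolensky (1986) addresses the first task with theorems and the second with a simulation. He turns each law of a small electric circuit into knowledge atoms, one for every pattern the law permits, and lets harmonium cool. The unknowns drift toward their correct values and settle one at a time, in the order of a derivation. He calls these events *macrodecisions*.

His theorems identify the answer only as the temperature approaches zero, whereas macrodecisions are made while the system is warm. **For which kinds of law does a warm harmonium always favor what the laws entail?**

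I answer this for every finite repertoire of laws that includes equality. The problems considered are consistent, their atoms have equal strengths, and a law may be repeated. In the perfect matching limit $\kappa\to1$ there are three classifications.

- If the repertoire has a symmetry that I call a *reversible analogy*, an entailed value is the most probable one in equilibrium at every temperature. Otherwise, in a suitable problem, its probability approximates any prescribed continuous curve on a compact range of temperatures.
- The worst-case inverse temperature at which $m$ laws freeze is either $\ln m+O(1)$ or of order $m$. A finite test decides which.
- Out of equilibrium, from a random start, entailed values are always favored only if the variables are binary and each law permits one pattern or two opposite patterns. This condition is also sufficient.

A fourth result concerns a fixed $\kappa<1$ in the perfect matching range. There, parity laws are reliable in equilibrium with up to three terms and unreliable with four or more.

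### Structure of the Paper

Section 1 gives the ideas in words. Section 2 describes the model and the theorems and applies them to Ohm's law. The Appendix discusses related work and contains the exact statements and the proofs.

## SECTION 1: ENTAILMENT AND ANALOGY

### TWO REASONS FOR BELIEF

At any moment some laws have an active atom and the others are ignored. In the perfect matching limit, the state obeys all the active laws. In equilibrium it is otherwise as random as possible.

> **Point 1.** *A warm harmonium holds a random part of its knowledge, together with a random solution of that part.*

A value can therefore be favored for two reasons. The active laws may exclude its rivals, which is inference. Or the value may leave more ways of filling in the other variables, which is unrelated to whether the full knowledge entails it.

### ANALOGIES

The second reason disappears when all the possible values of a variable have equally many completions. Linear equations behave in this way. From solutions $x,y,z$ we get a fourth, $x-y+z$, which stands to $z$ as $x$ stands to $y$. The step can be undone, so it sets up one-to-one correspondences between solutions. These properties can be stated without any arithmetic.

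> **Point 2.** *Completions are evenly shared in every problem exactly when the laws are preserved by a reversible analogy.*

### COUNTERFEIT GIVENS

Suppose one small problem shares its completions unevenly. Join many copies of it at the affected variable. That variable now almost never takes its less favored values, although they remain logically possible. To the rest of the network it looks like input.

> **Point 3.** *Any imbalance can be amplified into a counterfeit given. Genuine and counterfeit givens, placed at suitable distances, can produce any history of confidence.*

A running machine has a further supply of counterfeit givens, because a variable may freeze at its random initial value.

> **Point 4.** *Reliability during a run requires that frozen guesses cancel on average. This demands much more than reliability in equilibrium.*

## SECTION 2: THE THEORY OF MACRODECISIONS

### KNOWLEDGE REPRESENTATION

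A *slot* is a variable with $q$ values, such as *up*, *down* and *same*. A *repertoire* is a finite list of relations on these values. A *law* applies one of the relations to particular slots, and has one atom for each permitted pattern. A *problem* consists of laws and of givens, which are slots with fixed values. It is *consistent* if it has a solution and *well-posed* if it has exactly one.

When $q$ is a power of two, a slot is a block of binary features. With Smolensky's harmony function, an active atom with knowledge vector $\mathbf k$ contributes
$$\sigma\left(\frac{\mathbf r\cdot\mathbf k}{|\mathbf k|}-\kappa\right).$$
Put $\sigma=1/(1-\kappa)$, the scaling of his competence theorem, and let $\kappa\to1$. A matching atom contributes 1, and the contribution of any other tends to $-\infty$. With
$$v=e^{1/T},\qquad w=1+v,$$
a sweep of harmonium becomes the following.

1. Each satisfied law activates its matching atom, independently, with probability $v/w$.
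2. Slots belonging to an active law keep their values. The other unknown slots are redrawn uniformly.

I use this rule for every $q$. In equilibrium a state has weight $w$ raised to the number of laws it satisfies. If the problem entails a value for a slot, the equilibrium probability of that value is the slot's *confidence*.

### THE SOUNDNESS, FREEZING, PERFORMANCE, AND MATCHING THEOREMS

#### The Soundness Theorem

A reversible analogy is a permutation of the triples of values that sends each $(a,a,b)$ to $(b,b,a)$. Applied position by position to three permitted patterns of a relation, it must yield three permitted patterns.

> **Theorem 1: Soundness.** If the repertoire has a reversible analogy, then in every consistent problem an entailed value is the most probable one in equilibrium, at every temperature. Confidence never falls when $1/T$ is raised by at least a certain constant. If there is no reversible analogy, every continuous confidence curve on a compact temperature interval is approximated by some well-posed problem.

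For binary slots, the laws with a reversible analogy are exactly the systems of parity equations. For these, an indispensable premise is always held with at least the confidence of its conclusion, which is a form of Smolensky's emergent seriality. The rule "if $x$ then $y$" falls on the other side of the dichotomy.

With more values there are more examples. Cosets of subgroups of $G^n$, for any finite group $G$, admit the analogy
$$(x,y,z)\mapsto(xy^{-1}z,\;z,\;y).$$
The map that exchanges each $(a,a,b)$ with $(b,b,a)$ and fixes all other triples is an analogy for a different family. It preserves arbitrary lists of permitted values and arbitrary one-to-one correspondences between two slots.

#### The Freezing Theorem

Call a problem *frozen* when all its laws hold with equilibrium probability at least one half.

> **Theorem 2: Freezing.** The inverse temperature needed to freeze every consistent problem with $m$ laws is $\ln m+O(1)$ if there is a reversible analogy, and of order $m$ otherwise. For well-posed problems the same two rates are the only ones, and a weaker finite condition separates them.

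#### The Performance Theorem

A *two-choice law* concerns binary slots and permits either one pattern, or one pattern and its opposite. Smolensky's idealized decision model is built from knowledge of this kind.

> **Theorem 3: Performance.** Start harmonium at random. If all laws in the repertoire are two-choice laws, an entailed value has probability at least one half at every sweep, under every schedule. For every other repertoire, some well-posed problem makes an entailed value arbitrarily improbable over an arbitrarily long stretch of a run.

The second case includes the repertoire consisting of equality alone on three values. Every law can say that two slots agree and every given can say *up*, and yet a slot almost never says *up* during that stretch.

#### The Matching Theorem

At a fixed $\kappa<1$, atoms that nearly match are sometimes active. This does not remove the difficulty, and it adds a new one.

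> **Theorem 4: Approximate matching.** Let the slots be blocks of binary features, and fix $\kappa$ in the perfect matching range. Repertoires without a reversible analogy still favor wrong answers in equilibrium on some consistent problems. Parity laws with at most three terms never do. A single parity law with four or more terms favors its own violation at some temperature.

### AN APPLICATION: OHM'S LAW

The qualitative form of Ohm's law permits 13 patterns of change in current, resistance and voltage. The current is *up* in five, *down* in five and the *same* in three. These counts are unequal, so there is no reversible analogy.

For a concrete failure, take resistors $R_0,\dots,R_n$ in series and keep only their Ohm's laws. We are given that $R_0$ is unchanged, that its voltage drop rises, and that all the other resistances rise. The problem is well-posed: the current rises, and so does every voltage drop.

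A falling current violates just one law, however, and leaves $n$ voltage drops free. The equilibrium weights for the current are
$$\textit{up}:\ w(w+2)^n,\qquad \textit{same}:\ (w+2)^n,\qquad \textit{down}:\ (3w)^n.$$
With $n=10$ and $w=100$, harmonium says *down* with probability above .99. For large $n$ it corrects this macrodecision only when $1/T$ is about $n\ln3$. Smolensky's two-bit coding gives the weights $w(w+3)^n$, $2(w+3)^n$ and $(4w)^n$, and so has the same defect.

## CONCLUSIONS

Whether the macrodecisions of harmonium can be read as inferences depends on an algebraic property of its laws. In the perfect matching limit, a reversible analogy makes equilibrium confidence a measure of what the active atoms exclude. Without one, even well-posedness places no restriction on the confidence curve over a compact range of temperatures.

These are worst-case results, and the constructions use repeated laws and slots with many connections. They do not conflict with the simulation of Smolensky's small circuit. At fixed $\kappa<1$ the classification is partial: in particular, I have not settled binary laws that combine several parity equations.

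## APPENDIX: FORMAL PRESENTATION OF THE THEOREMS

Two lines of research meet here. In statistical mechanics, soundness is a form of the first Griffiths inequality. It is known for parity interactions (Griffiths, 1967; Kelly & Sherman, 1968), for positive definite interactions on abelian groups (Ginibre, 1970), and for Potts models (see Biskup et al., 2000; Grimmett, 2009). These results give sufficient conditions. Theorem 1 gives a necessary and sufficient one for interactions defined by relations.

The expansion over active laws is that of Fortuin and Kasteleyn (1972) and Edwards and Sokal (1988); Gandolfi (2018) studies it for general Gibbs fields. The comparison with independent trials and the monotone coupling used below are standard in that subject. Selection by entropy (Villain et al., 1980) and reentrant behavior from competing interactions (Kitatani et al., 1985) are familiar in particular models. Albash, Martin-Mayor and Hen (2017) argue from the specific heat that an annealer's inverse temperature must grow logarithmically, or possibly as a power, with problem size. Theorem 2 determines the worst-case rate for the consistent problems of each repertoire.

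The second line classifies constraint languages by the operations that preserve them. The closest work is the counting dichotomy of Bulatov (2013) and Dyer and Richerby (2013). From the latter I take the idea of using Lovász's theorem to turn a counting identity into a symmetry. The conditions below are relational relatives of congruence uniformity (Taylor, 1974) and congruence regularity (Csákány, 1970).

### Preliminary Definitions

**Def.** Let $D$ be a set of $q\ge2$ values. A *repertoire* $\Gamma$ is a finite set of nonempty relations on $D$ that contains equality. Each relation depends on all its arguments, since atoms are not connected to irrelevant slots. The largest arity is $k$.

**Def.** A *problem* consists of finitely many slots, values for some of them (the givens), and a finite multiset of laws. A *law* applies a member of $\Gamma$ to a tuple of slots, which need not be distinct. A *state* assigns values to all the slots and respects the givens. A *solution* is a state that satisfies every law. A consistent problem *entails* the value $c$ at slot $i$ if every solution has that value there.

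**Def.** The *equilibrium distribution* on states $r$ and sets $A$ of active laws is
$$P_T(r,A)\ \propto\ v^{|A|}\,\mathbf 1[r\text{ satisfies }A],\qquad v=e^{1/T}.\tag{1}$$
Its marginal on states is stationary for the sweep of Section 2. Sweeps at fixed $T$ converge to it, because all laws are inactive with positive probability. If $c$ is entailed at $i$, the *confidence* is $C_i(T)=P_T(r_i=c)$.

**Def.** A map defined on some triples of values *preserves* $\Gamma$ if the following holds for each $R\in\Gamma$. Whenever $x,y,z\in R$ and the map is defined at every $(x_i,y_i,z_i)$, applying it position by position gives a member of $R$. If the map takes triples as values, it must give three members of $R$.

**Def.** A *reversible analogy* is a bijection $\phi:D^3\to D^3$ that preserves $\Gamma$ and satisfies $\phi(a,a,b)=(b,b,a)$ for all $a,b$.

**Def.** Let $\Delta=\{(a,a,c):a,c\in D\}$. The repertoire is *sensitive* if, for every nonempty $U\subseteq D^3\setminus\Delta$, some map $\Delta\cup U\to D$ preserves $\Gamma$, equals the third coordinate on $\Delta$, and differs from the third coordinate somewhere on $U$.

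Both properties can be checked by a finite search.

### Macrodecisions in Equilibrium

**Theorem 1: Soundness.**

**A:** Suppose $\Gamma$ has a reversible analogy and a consistent problem entails $c$ at slot $i$. Let $n_i(A)$ be the number of values taken at $i$ by the states satisfying $A$. Then:

1. $C_i(T)=E_T[1/n_i(A)]>P_T(r_i=b)$ for every $b\ne c$.
2. $C_i(T')\ge C_i(T)$ whenever $1/T'\ge1/T+k\ln q$.
3. Suppose a value is also entailed at $j$, and every subset of the laws that entails it also entails $c$ at $i$. Then $1-C_i(T)\le2(1-1/q)\,(1-C_j(T))$.

**B:** Suppose $\Gamma$ has no reversible analogy. Let $0<T_0<T_1<\infty$, let $f:[T_0,T_1]\to[0,1]$ be continuous, and let $\varepsilon>0$. Then some well-posed problem has a slot $i$ with $|C_i(T)-f(T)|<\varepsilon$ throughout $[T_0,T_1]$.

**C:** For $q=2$, a reversible analogy exists if and only if every relation in $\Gamma$ is an affine subspace over $\mathbb F_2$.

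**Def.** Let $\beta_m$ be the infimum of the values of $1/T$ at which every consistent problem with at most $m$ laws is in a solution with probability at least $1/2$. Define $\beta_m^*$ likewise for well-posed problems.

**Theorem 2: Freezing.**

**A:** $\beta_m=\ln m+O(1)$ if $\Gamma$ has a reversible analogy, and $\beta_m=\Theta(m)$ otherwise.

**B:** $\beta^*_m=\ln m+O(1)$ if $\Gamma$ is sensitive, and $\beta^*_m=\Theta(m)$ otherwise.

The constants depend on $\Gamma$. The two criteria differ. Take equality together with an equivalence relation whose classes have sizes 2 and 3. By Lemma 1 below there is no reversible analogy. The repertoire is sensitive, since at any one triple we may replace the third coordinate by another member of its class.

### Macrodecisions in Performance

**Theorem 3: Performance.** Let the unknown slots start independent and uniform.

**A:** Suppose $q=2$ and every relation in $\Gamma$ consists of one pattern or of two complementary patterns. In a consistent problem, under any sequence of temperatures, an entailed value has probability at least $1/2$ at every sweep.

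**B:** For any other $\Gamma$, any $T>0$ and any $\varepsilon>0$, there is a $t_0$ with the following property. For every $t_1\ge t_0$, some well-posed problem, run at temperature $T$, has a slot whose entailed value has probability below $\varepsilon$ at every sweep from $t_0$ to $t_1$.

### Approximate Matching

For the last theorem, $q$ is a power of two and $\kappa<1$ is fixed, large enough that any mismatch makes an atom's harmony negative. All atoms have a common strength $\sigma>0$. Probabilities refer to Smolensky's distribution, proportional to $e^{H/T}$.

**Theorem 4: Approximate matching.**

**A:** If $\Gamma$ has no reversible analogy, then at every sufficiently low $T$ there are consistent problems in which an entailed value has arbitrarily small probability.

**B:** Let $q=2$, and let each law be one parity equation on distinct features. If every equation has at most three terms, then an entailed value in a consistent problem has probability above $1/2$ at every $T$. If the problem is a single equation with at least four terms, all but one of them given, then the entailed value has probability below $1/2$ at some $T$.

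### Proofs of the Theorems

I use the following theorem of Lovász (1967). *Two finite relational structures with the same finite signature are isomorphic if every finite structure has equally many homomorphisms into each.*

**Lemma 1.** The following are equivalent.

- (a) $\Gamma$ has a reversible analogy.
- (b) In every problem and for every set $S$ of slots, all assignments to $S$ that extend to solutions have equally many extensions.
- (c) Statement (b) holds whenever $S$ is a single slot.

*Proof.* Write $N(\alpha)$ for the number of solutions extending an assignment $\alpha$ to $S$. Clearly (b) implies (c).

(a) implies (b). The analogy fixes each $(a,a,a)$, so it respects the givens and acts injectively on triples of solutions. It sends triples restricting to $(\alpha,\alpha,\alpha')$ on $S$ to triples restricting to $(\alpha',\alpha',\alpha)$. Hence $N(\alpha)^2N(\alpha')\le N(\alpha')^2N(\alpha)$. If both counts are positive, this and the symmetric inequality make them equal.

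(c) implies (b). Induct on $|S|$, for all problems at once. Choose $i\in S$ and a value $c$ that it takes in some solution. Make this value a given. By induction, the $g_c$ extendable assignments to $S\setminus\{i\}$ have a common count $N_c$. By (c) for the original problem, $g_cN_c$ is independent of $c$. By (c) for two copies of that problem sharing the slots in $S$, so is $g_cN_c^2$. Hence so is $N_c$.

(b) implies (a). Form two structures on $D^3$. In both, a relation of $\Gamma$ holds when it holds in all three coordinates. For each pair $(a,b)$ add a unary mark, which holds only at $(a,a,b)$ in the first structure and only at $(b,b,a)$ in the second.

A finite structure of this signature is a problem without givens in which some slots are marked. If a slot has two different marks, there are no homomorphisms into either structure. Otherwise the first and second components of the marks define assignments $\alpha$ and $\alpha'$ to the marked slots. The two homomorphism counts are then $N(\alpha)^2N(\alpha')$ and $N(\alpha')^2N(\alpha)$, which agree by (b). The isomorphism given by Lovász's theorem is a reversible analogy. ∎

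**Theorem 1.** *Part A.* By (1), the state is uniform on the solutions of $A$, conditionally on $A$. By Lemma 1, $r_i$ is then uniform on $n_i(A)$ values. One of these is $c$, because a solution of the whole problem satisfies $A$. This gives the formula in statement 1 and the weak inequality. The inequality is strict because $A$ contains every law with positive probability.

For statement 2, let $Z(A)$ count the states satisfying $A$, so that $P_T(A)\propto v^{|A|}Z(A)$. Take a law $e\notin A$. Among the solutions of $A$, at most $q^k$ patterns occur on the slots of $e$. They occur equally often, and at least one satisfies $e$. Thus $q^{-k}\le Z(A\cup\{e\})/Z(A)\le1$, and
$$\frac{v}{v+q^k}\ \le\ P_T(e\text{ is active}\mid\text{the activity of the other laws})\ \le\ \frac{v}{v+1}.\tag{2}$$
The same bounds hold when we condition on only some of the other laws. Revealing the laws one at a time therefore couples $A$ between two sets formed by independent trials with these probabilities. If $v'\ge q^kv$, the lower bound at $v'$ is at least the upper bound at $v$. Since $1/n_i(A)$ increases with $A$, statement 2 follows.

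In statement 3, $n_i(A)>1$ implies $n_j(A)>1$. Now use
$$1-C_i\le(1-1/q)\,P_T(n_i>1),\qquad 1-C_j\ge\tfrac12P_T(n_j>1).$$

*Part B.* For $1\le s<q$ and $0\le\theta<1$, define
$$h_s(\theta)=\ln\frac{1+(q/s-1)\theta}{1-\theta}\ \ge 0.$$

**Lemma 2.** Fix $s$ and an interval $J=[\theta_0,\theta_1]\subset(0,1)$. If $\theta_1^{\ell_0}<1/(2q)$, the finite nonnegative combinations of the functions $h_1(\theta^\ell)$ and $-h_s(\theta^\ell)$, with $\ell\ge\ell_0$, are dense in $C(J)$.

*Proof.* Otherwise, by the Hahn–Banach and Riesz theorems, a nonzero finite signed measure $\mu$ on $J$ satisfies
$$\int h_1(\theta^\ell)\,d\mu\ \ge\ 0\ \ge\ \int h_s(\theta^\ell)\,d\mu\qquad(\ell\ge\ell_0).$$
The coefficient of $\theta^j$ in $s\,h_s(\theta)$ is $s[1-(1-q/s)^j]/j$. It equals $q$ when $j=1$, and its absolute value is at most $q^j$. The same holds for $h_1$. So the moments $\mu_\ell=\int\theta^\ell d\mu$ satisfy
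$$q|\mu_\ell|\le\sum_{j\ge2}q^j|\mu_{j\ell}|\qquad(\ell\ge\ell_0).$$
Let $\rho=\limsup|\mu_\ell|^{1/\ell}\le\theta_1$. For each $\rho'\in(\rho,1)$ the right side is $O(\rho'^{\,2\ell})$. Hence $\rho\le\rho^2$, and so $\rho=0$.

Extend any $g\in C(J)$ continuously to $[0,1]$ so that it vanishes on $[0,\theta_0/2]$. Its $n$th Bernstein polynomial contains only powers above $n\theta_0/2$, and the absolute values of its coefficients sum to at most $3^n\max|g|$. Because $\rho=0$, the integrals of these polynomials tend to zero. They converge uniformly to $g$, so $\int g\,d\mu=0$. Thus $\mu=0$, a contradiction. ∎

*The counterfeit given.* By Lemma 1, some problem $G$ has a slot, its *root*, whose positive solution counts $N(c)$ are not all equal. Let $B$ be the set of values with the largest count, and put $s=|B|$. Choose $a\notin B$ with $N(a)>0$.

Join $K$ copies of $G$ at the root and repeat every law $M$ times. As $M\to\infty$, the distribution of the root tends to one proportional to $N(c)^K$, uniformly in $T$. Taking $K$ and then $M$ large makes it as close as we wish to the uniform distribution on $B$. There is still a solution with root $a$.

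*Chains.* Put $\theta=v/(v+q)$. This maps $[T_0,T_1]$ homeomorphically onto an interval $J\subset(0,1)$. The normalized transfer matrix of an equality law copies a value with probability $\theta$ and otherwise draws uniformly.

Join a slot $i$, by a chain of $\ell$ equality laws, to a separate network whose root has distribution $\nu$. Summing out the chain and that network multiplies the weight of the value $c$ at $i$ by a factor proportional to
$$(1-\theta^\ell)/q+\theta^\ell\nu(c).$$
A chain ending at a given $a$ therefore adds $h_1(\theta^\ell)$ to the log weight of $a$. A chain ending at an ideal counterfeit given, for which $\nu$ is uniform on $B$, adds $h_s(\theta^\ell)$ to the log weight of each value in $B$.

Attach to $i$ finitely many chains of both kinds, each with its own endpoint. If the two kinds contribute totals $X(\theta)$ and $Y(\theta)$, then
$$P_T(r_i=a)=\frac1{1+s\,e^{Y-X}+(q-1-s)\,e^{-X}}.\tag{3}$$

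*Fitting the curve.* We may assume $0<f<1$. Fix a small $\delta>0$. Choose $\ell_0$ as in Lemma 2, and so large that
$$\sum_{\ell\ge\ell_0}\left[h_1(\theta_1^\ell)+h_s(\theta_1^\ell)\right]<\delta.$$
First attach enough genuine chains to make $e^{-X}<\delta$ on $J$. Further chains cannot spoil this. By Lemma 2, further chains of lengths at least $\ell_0$, with nonnegative real multiplicities, bring $X-Y$ within $\delta$ of $\ln[sf/(1-f)]$. Rounding the multiplicities down to integers changes $X-Y$ by less than $\delta$. For small $\delta$, expression (3) is within $\varepsilon/3$ of $f$.

Now replace the finitely many ideal counterfeit givens by actual ones, with an error below $\varepsilon/3$. The resulting problem has a solution $z$ in which $i$ and all chain slots equal $a$.

Finally, join each unknown slot $j$ to a new given with value $z_j$ by a very long chain. The problem becomes well-posed. Each new chain changes relative weights by a factor that tends uniformly to 1 with its length, so the total further error can be kept below $\varepsilon/3$.

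*Part C.* Affine relations admit the analogy $(x,y,z)\mapsto(x+y+z,z,y)$.

Conversely, the relations preserved by a reversible analogy are closed under projection and under fixing an argument. Let $R$ be such a relation, and let $R_0,R_1$ be its sections at the last argument. By induction on arity, $R_0$, $R_1$ and $R_0\cup R_1$ are affine or empty. If either section is empty, we are done.

Otherwise apply Lemma 1(b) to the single law $R$. Taking $S$ to be the last argument gives $|R_0|=|R_1|$. Taking $S$ to be the other arguments shows that the sections are equal or disjoint. If they are equal, $R=R_0\times\mathbb F_2$. If they are disjoint, $R_0$ is an affine hyperplane of $R_0\cup R_1$, and the last argument is an affine function of the others. In both cases $R$ is affine. ∎

**Theorem 2.** Two bounds hold for every repertoire.

- If $m$ separate slots are each equated with a given, the solution has probability $(1+(q-1)/w)^{-m}$. Freezing requires $w\ge m$.
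- Any $m$ laws involve at most $km$ slots, and each nonsolution has at most $1/w$ times the weight of a solution. So $w\ge q^{km}$ suffices.

Hence $\ln m-O(1)\le\beta_m^*\le\beta_m=O(m)$.

*Part A.* With a reversible analogy, (2) shows that all the laws are active with probability at least $(1+q^k/v)^{-m}$. Thus $v\ge2mq^k$ suffices.

Without one, join $K$ copies of the problem $G$ above at the root, and equate the root with a given $a$. There are $O(K)$ laws and $N(a)^K$ solutions. For $b\in B$, there are $N(b)^K$ states with root $b$ that violate only the added law. Freezing requires $w\ge(N(b)/N(a))^K$.

*Part B.* Let $\Gamma$ be sensitive, and let a problem have the unique solution $z$. Fix a set $V$ of laws. I claim that a state satisfying all the laws outside $V$ is determined by its values on the slots of $V$.

Suppose two such states $x\ne y$ agree on those slots. Take $U=\{(x_i,y_i,z_i):x_i\ne y_i\}$, and apply the map supplied by sensitivity to $(x,y,z)$. The result satisfies the laws outside $V$. It agrees with $z$ on the givens and on the slots of $V$, so it is a solution. It differs from $z$ somewhere, which is impossible.

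So at most $q^{k|V|}$ states violate exactly the laws in $V$. Summing over $V$ gives $P_T(z)\ge(1+q^k/w)^{-m}$, and $w\ge2mq^k$ suffices.

Now suppose sensitivity fails at $U$. Form the problem with slots $\Delta\cup U$ that contains every law holding in all three coordinates. Its solutions are the maps on $\Delta\cup U$ that preserve $\Gamma$. The third coordinate is the only solution that equals the third coordinate on $\Delta$. The first and second coordinates are distinct solutions that agree on $\Delta$.

Join $K$ copies of this problem along $\Delta$, and equate each slot $(a,a,c)$ with a given $c$. The result is well-posed and has $O(K)$ laws. Choosing the first or the second coordinate separately in each copy gives $2^K$ states that violate at most $q^2$ laws. Freezing requires $w^{q^2}\ge2^K$. ∎

**Theorem 3.** *Part A.* Rename the values at each slot so that some solution is all $+$. Every law now says either "these slots are all $+$" or "these slots all agree." If a law of the second kind contains a given, count it as the first kind.

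Generate a sweep by *enabling* each law with probability $v/w$ and tossing a fair coin for each unknown slot. A slot is $+$ after the sweep exactly when one of the following holds:

- some enabled law containing it has all its slots $+$;
- its coin is $+$, and no enabled law of the second kind containing it has all its slots $-$.

This rule is nondecreasing in the old state and in the set of laws of the first kind. With the same random choices, the process therefore dominates the one in which those laws are deleted. The latter is symmetric under reversing all unknown slots, so each is $+$ with probability $1/2$.

*Part B.* If $q=2$ and some relation is not affine, the claim follows from Theorem 1, Parts B and C, and convergence to equilibrium. The remaining cases use a common construction.

Begin with givens and with some unknown slots called *sources*. Add *gates* in order. A gate consists of new slots and a multiset of laws on these and earlier slots. It is *optimal* in a state if its new slots maximize its number of satisfied laws, with the earlier slots held fixed. I shall build a network with an output slot and two properties:

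- (i) Some state $z$ satisfies every law.
- (ii) With probability above $1-\varepsilon/4$ over uniform source values, the output differs from its value in $z$ whenever all gates are optimal.

*Such a network suffices.* Equate every unknown slot $j$ with a new given $z_j$, which makes the problem well-posed. Working backward through the gates, repeat the laws of each gate more times than the total number of later laws, counting the added equalities as last. For fixed source values, every state satisfying the greatest number of laws then has all gates optimal. Indeed, improving a gate does not affect earlier gates and gains more than the later laws can lose.

Next repeat all the laws enough times that, for each fixed setting of the sources, these best states have equilibrium probability above $1-\varepsilon/4$ at $T$. Choose $t_0$ so that, with the sources fixed at any values, the process is within $\varepsilon/4$ of equilibrium in total variation from sweep $t_0$ onward.

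Finally, for each source $u$ add $L$ copies of the law $u=u$. Since $v/w\ge1/2$, a source is redrawn in a sweep with probability at most $2^{-L}$. For large $L$, with probability above $1-\varepsilon/4$ no source is redrawn by sweep $t_1$. Until one is, the process coincides with the process whose sources are fixed at their random initial values. The four errors sum to less than $\varepsilon$.

*Plurality gates.* Equating a new slot with earlier slots, with multiplicities, makes it their weighted plurality. Multiplicities 2, 2, 3 give the dual discriminator of Fried and Pixley (1979):
$$d(x,y,u)=\begin{cases}x&\text{if }x=y,\\ u&\text{otherwise.}\end{cases}$$

*The case $q\ge3$.* Use equality laws only, and let all the givens and all of $z$ have the value 0. Take sources $u_1,\dots,u_N$. For earlier slots $b$ and $c$, form
$$y_j=d\big(d(0,b,u_j),\,u_j,\,c\big).$$
If $b\ne0$, then $y_j=u_j$. If $b=0$, then $y_j=0$ when $u_j=0$, and $y_j=c$ otherwise. Let $F(b,c)$ be the plurality of the $y_j$, each with multiplicity 6, and of $b$, with multiplicity $N$.

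For large $N$, with probability near 1, the frequency of every value among the $u_j$ is within $1/20$ of $1/q$. Assume this.

- If $b\ne0$, the votes of the $y_j$ for any two values differ by at most $0.6N$, so $b$ wins.
- If $b=0$ and $c\ne0$, then $c$ receives at least $3.7N$ votes and 0 at most $3.3N$, so $c$ wins.
- If $b=c=0$, every vote is 0.

Thus $F(b,c)=0$ only when $b=c=0$. Combine $n$ further sources by successive gates $F$. The output is 0 only if all $n$ are 0. This gives (ii) for large $n$.

*The case $q=2$, with affine relations.* Take $R\in\Gamma$ that is not a two-choice relation. Call a slot *correct* if it agrees with $z$. It suffices to build gates whose output is correct only when both inputs $b$ and $c$ are correct, and has the same value in $z$ as $b$. Chaining these gates over $n$ sources gives an output that is correct with probability at most $2^{-n}$.

Consider the parity equations of minimal nonempty support that hold on $R$. Together they define $R$.

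Suppose one of them has at least three terms. By minimality, the projection of $R$ onto its support is the full solution set of that equation. Fill all but three of these arguments with givens, and fill the arguments outside the support with new slots. This yields a gate computing $x+y+\gamma$, for a constant $\gamma$, whose law can be satisfied for all inputs. Two such gates and a given 0 compute $b+c$. Let the sources be 0 in $z$. Then $d(b,c,b+c)$ is 0 only when $b=c=0$, as required.

Otherwise all the minimal equations have one or two terms. Then $R$ fixes some arguments and divides the rest into independent blocks, each of which takes two complementary patterns. Every block has at least two members, because $R$ depends on all its arguments. Since $R$ is not a two-choice relation, there are arguments $j,j'$ in one block and an argument $l$ outside it. Choose $p\in R$ with $p_j=p_l$, reversing that block if necessary.

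Put $b$ at $l$, $c$ at $j'$, and the output at $j$. Fill the rest of the block with new slots, and all other arguments with givens taken from $p$. Let $z$ agree with $p$. The gate consists of two copies of this law and one law equating the output with $b$. If $b$ is correct, $R$ can be satisfied, and the optimal output is correct exactly when $c$ is. If $b$ is incorrect, $R$ cannot be satisfied, so the output copies $b$ and is incorrect. ∎

**Theorem 4.** Put $\beta=\sigma/T$. Summing over its atoms $\alpha$, a law contributes the factor
$$W(\mathbf r)=\prod_\alpha\left(1+e^{\beta(\mathbf r\cdot\mathbf k_\alpha/|\mathbf k_\alpha|-\kappa)}\right).$$

*Part A.* As $T\to0$, $e^{-\beta(1-\kappa)}W$ tends to the indicator of the law. So at every sufficiently low $T$, the problem $G$ gives a root value $b\in B$ more weight than $a$. Join $K$ copies at the root and equate the root with a given $a$. The value $a$ is entailed. Its odds against $b$ are a constant times the $K$th power of a number less than 1.

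*Part B.* For an equation with $n$ terms, put $x_j=1-\kappa-2j/n$, so that $x_0>0>x_1>\dots>x_n$. A satisfying state has $\binom nj$ atoms at each even Hamming distance $j$. A violating state has $\binom nj$ atoms at each odd distance. Hence $W$ takes just two values, $W_+$ on satisfying states and $W_-$ on violating ones.

Write $c=e^{\beta(1-\kappa)}$ and $y=e^{-2\beta/n}$. For $n=1,2,3$, expansion shows that $W_+-W_-$ is respectively
$$c(1-y),\qquad c(1-y)^2,\qquad c(1-y)^3(1-c^2y^3).$$
These are positive, since $y<1$ and $cy=e^{\beta x_1}<1$. Each law $e$ therefore has weight proportional to $1+v_e\mathbf 1[e\text{ is satisfied}]$ with $v_e>0$. The proof of statement 1 of Theorem 1A applies with $\prod_{e\in A}v_e$ in place of $v^{|A|}$.

For $n\ge4$, the log odds of the entailed value are
$$\Lambda(\beta)=\ln\frac{W_+}{W_-}=\sum_{j=0}^n(-1)^j\binom nj\ln\left(1+e^{\beta x_j}\right).$$
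Write
$$\ln(1+e^t)=\ln2+t/2+t^2/8-\psi(t),\qquad \psi(t)=t^2/8-\ln\cosh(t/2).$$
The function $\psi$ is even and is positive away from zero. It is $O(t^4)$ at zero and $O(t^2)$ at infinity. By scaling,
$$\int_0^\infty\psi(\beta x)\,\beta^{-4}\,d\beta=\gamma|x|^3$$
for a constant $0<\gamma<\infty$.

The alternating sum annihilates every polynomial in $x_j$ of degree at most three. Also $|x_j|^3=-x_j^3$ except at $j=0$. Therefore
$$\int_0^\infty\Lambda(\beta)\,\beta^{-4}\,d\beta=-\gamma\sum_{j=0}^n(-1)^j\binom nj|x_j|^3=-2\gamma(1-\kappa)^3<0.$$
So $\Lambda(\beta)<0$ for some $\beta$. ∎
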